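# Universal Kernels Do Not Suffice for the Consistency of Leave-One-Out Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft margin support vector machines (SVM's) are consistent for every universal kernel if they are suitably regularized. Steinwart (2001) proposed to extend this theory to the leave-one-out SVM, a linear program whose adaptive margin version has a regularization parameter $\lambda$. We show that the extension fails. For every fixed Gaussian RBF kernel on a cube of dimension $d\ge 2$ we construct a distribution on six line segments and a constant $\theta>0$ with the following property: with probability exponentially close to one in the sample size $n$, *every* exact solution for *every* $\lambda\ge e^{-\theta n}$ has excess risk at least $\theta^2$.

We also determine what remains true. Let $\lambda_n=o(n)$ be bounded below by a power of $n$, and let the kernel be universal on a cube and analytic or, more generally, of Denjoy's quasi-analytic class. Then all solutions are consistent if $d=1$ or if the inputs have a density. On the logarithmic Denjoy scale this smoothness assumption is sharp. In particular, the Gaussian leave-one-out SVM on a cube is universally consistent if and only if $d=1$.

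**Keywords:** Statistical learning theory, support vector machines, leave-one-out bounds, universal kernels, quasi-analytic functions

## 1. Introduction

A continuous kernel on a compact metric space $X$ is *universal* if its reproducing kernel Hilbert space is dense in $C(X)$. Steinwart (2001) introduced this notion and derived from it the consistency of soft margin classifiers for constant noise levels and for large margins. In his conclusions he suggested that universality should play a similar role for $\nu$-SVM's, linear programming SVM's and leave-one-out SVM's. Much of this programme has been carried out. Soft margin classifiers are universally consistent (Steinwart, 2002, 2005; Zhang, 2004), and positive results exist for $\nu$-SVM's (Steinwart, 2003) and linear programming SVM's (Wu & Zhou, 2005). We show that the programme reaches its limit at the third algorithm.

Let $P$ be a Borel probability measure on $X\times\{-1,1\}$. The risk of a measurable $f:X\to\mathbb R$ is $\mathcal R_P(f):=P(\operatorname{sign}f(x)\ne y)$, where $\operatorname{sign}0:=1$, and its infimum is the Bayes risk $\mathcal R_P$. A classifier receives an i.i.d. training set $T=((x_1,y_1),\dots,(x_n,y_n))$. It is *consistent* for $P$ if its risk tends to $\mathcal R_P$ in probability, and *universally consistent* if this holds for all $P$. Given a kernel $k$, write $f_\alpha:=\sum_j\alpha_jy_jk(x_j,\cdot)$, and for $\lambda>0$ consider

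$$
\begin{array}{lll}
\text{minimize} & \sum_{i=1}^n\xi_i & \text{over }\alpha,\xi\in[0,\infty)^n\\[2pt]
\text{subject to} & y_if_\alpha(x_i)\ \ge\ 1-\xi_i+\lambda\alpha_ik(x_i,x_i), & i=1,\dots,n .
\end{array}\tag{1}
$$

The decision function is $\operatorname{sign}f_\alpha$. For $\lambda=1$ each sample has to be classified without its own term. This is the *leave-one-out SVM* of Weston (1999), which minimizes a convex version of the leave-one-out bound of Jaakkola & Haussler (1999). For general $\lambda$ it is the *adaptive margin SVM* of Weston & Herbrich (2000). These works give generalization bounds and report experiments in which the algorithms perform like tuned SVM's. We know of no result that proves or disproves their consistency.

Our main result is a counterexample for the Gaussian RBF kernel in dimension $d\ge2$ (cf. Thm. 6). The noise level is constant on the nondeterministic part of the distribution, and suitably regularized soft margin classifiers learn it. The failure concerns all solutions of (1) and all $\lambda\ge e^{-\theta n}$ simultaneously. Hence neither a tie-breaking rule nor a data-dependent choice of $\lambda$ in this range can repair it. Even for a noise free problem with a large margin, *some* solutions have a risk bounded away from zero (cf. Prop. 9).

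Conversely, for $n^{-a}\le\lambda_n=o(n)$ and universal kernels of Denjoy's quasi-analytic class on a cube, we prove consistency whenever $d=1$ or the inputs have a density (cf. Thm. 10). Thus both the second dimension and the singular marginal of our example are necessary. In each non-quasi-analytic class of the logarithmic Denjoy scale there is a universal kernel on $[0,1]$ that fails for a piecewise constant density (cf. Prop. 14).

The closest negative results we know concern kernel interpolation and kernel regression with too little regularization in fixed dimension (Rakhlin & Zhai, 2019; Beaglehole et al., 2023; Haas et al., 2023). There, more regularization restores consistency. The mechanism here is different: in (1) the coefficients of well classified samples cost nothing, and they can be used to fit noise elsewhere. Our analytic tools are known. We use zero estimates of Bang (1953) and Tijdeman (1971), a Remez type inequality of Nazarov et al. (2004), and the idea of approximating functions by finite differences of Gaussians (cf. Calcaterra & Boldt, 2008).

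Section 2 collects notation and cited results, and Section 3 the properties of kernels that we need. The counterexample is given in Section 4. Section 5 contains the positive results and shows that they are sharp.

## 2. Preliminaries

We write $t_+:=\max\{t,0\}$ and $\mathcal L_P(f):=\mathbb E(1-yf(x))_+$. The empirical versions of the two risks are $\mathcal R_T$ and $\mathcal L_T$. For measurable $f$ we have (cf. Zhang, 2004)

$$
\inf_f\mathcal L_P(f)=2\mathcal R_P\qquad\text{and}\qquad \mathcal R_P(f)-\mathcal R_P\le\mathcal L_P(f)-2\mathcal R_P .\tag{2}
$$

A statement holds for *typical* $T$ if there is a $\rho>0$ such that, for all large $n$, it holds on a measurable set of training sets of probability at least $1-e^{-\rho n}$. We use three classical facts.

* *McDiarmid's inequality.* Suppose that a function of $T$ changes by at most a constant when one sample is replaced. Then, for fixed $\varepsilon>0$, it is typically within $\varepsilon n$ of its mean (Devroye et al., 1996, Thm. 9.2).
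* *The Vapnik–Chervonenkis inequality.* For classes of sets of VC-dimension $\mathcal O(n^{2/3})$, the differences between empirical and true probabilities tend to zero uniformly, almost surely. The same holds for the errors of the associated classifiers. If $\pi$ ranges over an $m$-dimensional vector space, the sets $\{\pi\ge0\}$ have VC-dimension at most $m$ (Devroye et al., 1996, Ch. 12 and 13).
* *Jackson's theorem.* For $m\ge2$, every $g\in C^2[-1,1]$ is within $C\|g''\|_\infty m^{-2}$ of a polynomial of degree at most $m$, where $C$ is absolute (Cheney, 1966, Ch. 4).

For $s\ge0$ put
$$M_j(s):=j!\prod_{i=1}^j\ln^s(i+e).$$
By the Denjoy–Carleman theorem, bounds of the form $\|g^{(j)}\|_\infty\le A^{j+1}M_j(s)$ define a quasi-analytic class exactly if $s\le1$. The following quantitative statement is contained in Theorems A and B of Nazarov et al. (2004). The first of these is due to Bang (1953).

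**Theorem 1** *Let $A\ge1$ and let $0\ne g\in C^\infty[0,1]$ satisfy $\|g^{(j)}\|_\infty\le A^jM_j(1)$ for all $j\ge0$. Let $\mathfrak n$ be the largest integer with*
$$\sum_{\ln(1/\|g\|_\infty)<j\le\mathfrak n}\frac1{Aj\ln(j+e)}<e .$$
*Then $g$ has at most $2\mathfrak n$ zeros, and $\|g\|_\infty\le(4e^6/|E|)^{2\mathfrak n}\sup_E|g|$ for every $E\subset[0,1]$ of Lebesgue measure $|E|>0$.*

Comparing the sum with an integral gives, for $m\in\mathbb N$,

$$
\mathfrak n\le(m+4)^{\exp(eA)}\qquad\text{whenever }\|g\|_\infty\ge e^{-m}.\tag{3}
$$

Finally, we eliminate the slack variables from (1). Put
$$
v_i(\alpha):=y_if_\alpha(x_i)-\lambda\alpha_ik(x_i,x_i),\qquad \xi_i(\alpha):=(1-v_i(\alpha))_+,\qquad \mathcal W(\alpha):=\sum_{i=1}^n\xi_i(\alpha).
$$
Each $v_i$ is linear in $\alpha$. The set of minimizers of $\mathcal W$ over $[0,\infty)^n$ is denoted by $\mathcal S(T,\lambda)$. It is nonempty because (1) is a feasible linear program whose objective is bounded below.

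**Lemma 2** *If $\emptyset\neq J\subset\{1,\dots,n\}$ and $\mathcal W(\alpha)\le|J|$, then*
$$\lambda\sum_{i\in J}\alpha_ik(x_i,x_i)\le n\max_{i\in J}|f_\alpha(x_i)| .$$
*For $J=\{1,\dots,n\}$ this applies to every solution.*

**Proof** From $|J|\ge\sum_{i\in J}(1-v_i(\alpha))$ we get $\sum_{i\in J}v_i(\alpha)\ge0$, which gives the inequality. Solutions satisfy $\mathcal W(\alpha)\le\mathcal W(0)=n$. ■

Thus $\lambda$ controls the coefficients only *relative* to the size of $f_\alpha$. Both our positive and our negative results come from this feature.

## 3. Kernels

**Definition 3** *A continuous kernel $k$ on a compact cube $X\subset\mathbb R^d$ is of* class $s$ *if all $k(z,\cdot)$ are smooth and there is an $A\ge1$ such that the directional derivatives satisfy*
$$\|\partial_v^jk(z,\cdot)\|_\infty\le A^{j+1}M_j(s)\qquad\text{for all } z\in X,\ j\ge0,\ \|v\|_\infty\le1 .$$

The classes increase with $s$. Kernels that are real analytic near $X\times X$ are of class $0$. This covers the universal kernels in Examples 1–3 of Steinwart (2001), in particular the Gaussian RBF kernel $\exp(-\sigma^2\|x-x'\|_2^2)$.

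For the rest of this section and in Section 4, $k$ is the Gaussian kernel on $X=[-1,1]^d$ with $d\ge2$. We work in the plane of the first two coordinates and write $x=(t,u)$ and $x_i=(t_i,u_i)$. Let
$$G(t):=e^{-\sigma^2t^2},\qquad q:=G(1),\qquad\Omega:=2\sigma^2 .$$
Then $k(x,x')=G(t-t')G(u-u')$ and $G(t-t')=G(t)G(t')e^{\Omega tt'}$.

The four *outer segments* are the components of $\{(t,u):1/2\le|t|\le1,\ |u|=1\}$. The next proposition shows that samples on them can produce polynomials of degree proportional to $n$ on the axis $u=0$, while their own slack variables vanish.

**Proposition 4** *Let $0<\theta<1$ and $r:=\lfloor\theta n/24\rfloor$. Suppose that $P$ spreads mass $\theta$ uniformly over the outer segments and labels them by $\operatorname{sign}(tu)$. Let $O$ be the set of indices of the samples on these segments. There is a $\kappa>0$, depending only on $\sigma$ and $\theta$, such that for typical $T$ the following holds.*

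*For every polynomial $p$ of degree at most $r/2$, with $S:=\max\{1,\max_{[-1,1]}|p|\}$, there is a $\beta\in[0,\infty)^n$ supported on $O$ such that*

*(a) $|f_\beta(t,0)-G(t)p(t)|\le S\,r^{-r/3}$ for $|t|\le1$,*

*(b) $v_i(\beta)\ge1$ for all $i\in O$ and $\lambda\le\kappa n$,*

*(c) $|f_\beta(0,u)|\le2S/q$ for $|u|\le1$.*

**Proof** By scaling we may assume $S=1$. In this proof $C$ denotes constants that depend only on $\sigma$ and $\theta$, and $n$ is large.

Divide each of $[1/2,1]$ and $[-1,-1/2]$ into $3r$ equal cells. Call a cell *full* if both labels occur among the $i\in O$ with $t_i$ in this cell. A given cell and label have probability $\theta/(12r)\ge2/n$. So a cell fails to be full with probability at most $2e^{-2}<0.28$. By McDiarmid's inequality, each of the two intervals typically has at least $2r+1$ full cells. We fix such a $T$.

For $\beta$ supported on $O$ define
$$
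g_\beta(t):=\sum_i\beta_iy_iG(t-t_i),\qquad h_\beta(t):=\sum_i\beta_i\operatorname{sign}(t_i)G(t-t_i),\qquad m_j(\beta):=\sum_i\beta_iy_iG(t_i)t_i^j .
$$
Since $u_i=\pm1$ and $y_iu_i=\operatorname{sign}(t_i)$, we have

$$
f_\beta(t,u)=\frac{G(u-1)+G(u+1)}2\,g_\beta(t)+\frac{G(u-1)-G(u+1)}2\,h_\beta(t),\tag{4}
$$

and in particular

$$
f_\beta(t,0)=q\,g_\beta(t)=qG(t)\sum_{j\ge0}\frac{(\Omega t)^j}{j!}\,m_j(\beta).\tag{5}
$$

*Step 1: well spread vectors with vanishing moments.* Let $O^\pm:=\{i\in O:\pm t_i>0\}$. Linear programming duality gives
$$
\max\Big\{\|\beta\|_1:\beta\in[0,1]^{O^\pm},\ m_j(\beta)=0\text{ for }j<r\Big\}=\min_\pi\sum_{i\in O^\pm}\big(1-y_iG(t_i)\pi(t_i)\big)_+ ,
$$
where $\pi$ ranges over the polynomials of degree less than $r$. Such a polynomial takes both positive and negative values on fewer than $r$ cells. Every other full cell contributes at least $1$ to the sum. Hence there are $\beta^\pm\in[0,1]^{O^\pm}$ with $\|\beta^\pm\|_1\ge r$ and $m_j(\beta^\pm)=0$ for $j<r$.

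*Step 2: prescribed moments.* From every second full cell of $[1/2,1]$ choose a sample, obtaining first coordinates $z_0<\dots<z_r$ such that $z_l$ has label $(-1)^{r-l}$. Then $|z_l-z_{l'}|\ge|l-l'|/(6r)$. The numbers $\delta_l:=\prod_{l'\ne l}(z_l-z_{l'})^{-1}$ have the signs of the labels and satisfy
$$
1\le|\delta_l|\le\frac{(6r)^r}{l!\,(r-l)!}\le(12e)^r,\qquad\sum_l\delta_lz_l^j=0\quad(j<r).
$$
The Lagrange polynomials $\ell_l(t)=\delta_l\prod_{l'\ne l}(t-z_{l'})=\sum_j\ell_{lj}t^j$ therefore satisfy $\sum_j|\ell_{lj}|\le(24e)^r$. As $p=\sum_lp(z_l)\ell_l$, the coefficients $p_j$ of $p$ are bounded by $C^r$.

Put $b_j:=j!\,p_j/(q\Omega^j)$ and $c_l:=\sum_j\ell_{lj}b_j$. Since $t^j=\sum_lz_l^j\ell_l(t)$, we have $\sum_lc_lz_l^j=b_j$ for $j\le r$. Since $p_j=0$ for $j>r/2$, we also have $\Gamma:=\max_l|c_l|\le C^r\lfloor r/2\rfloor!$.

The number $c_l+\Gamma\delta_l$ is zero or has the sign of the label of $z_l$. Let $\gamma$ give the weight $|c_l+\Gamma\delta_l|/G(z_l)$ to the $l$-th chosen sample and the weight zero to all others. Then $m_j(\gamma)=b_j$ for $j<r$, and
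$$\|\gamma\|_1\le K:=C^r\lfloor r/2\rfloor!,\qquad K\ge1 .$$

*Step 3: combination.* Let $\beta:=\gamma+K\beta^++K'\beta^-$, where $K'>0$ is determined by $h_\beta(0)=0$. Then $K'\le K(n+1)/(qr)$, and therefore
$$\max_i\beta_i\le CK,\qquad Kr\le\|\beta\|_1\le CnK .$$
The terms with $j<r$ in (5) add up to $G(t)p(t)$. The remaining terms are bounded in total by
$$\|\beta\|_1\,e^\Omega\,\frac{\Omega^r}{r!}\le C^r\,\frac{\lfloor r/2\rfloor!}{r!}\le C^r(r/2)^{-r/2}\le r^{-r/3}.$$
This proves (a) and shows that $|g_\beta|\le2/q$ on $[-1,1]$. Part (c) now follows from (4) and $h_\beta(0)=0$.

For $1/2\le|t|\le1$ the equation $h_\beta(0)=0$ yields
$$
\operatorname{sign}(t)\,h_\beta(t)=G(t)\sum_i\beta_iG(t_i)\,\big|e^{\Omega tt_i}-1\big|\ \ge\ q^2(1-e^{-\Omega/4})\,Kr .
$$
With $c:=q^2(1-e^{-\Omega/4})(1-q^4)/2$, equation (4) thus gives $v_i(\beta)\ge cKr-2/q-C\lambda K$ for $i\in O$. Choosing $\kappa$ with $C\kappa n\le cr/2$ proves (b). ■

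We shall also need an upper bound on what a given number of Gaussians can do on a line. It rests on the following version of an inequality of Tijdeman (1971). For an entire function $F$ write $|F|_\varrho:=\max_{|z|\le\varrho}|F(z)|$.

**Lemma 5** *Let $F(z)=\sum_{l=1}^mc_le^{\omega_lz}$ with distinct $\omega_l\in[-\Omega,\Omega]$. Then $|F|_5\le5^me^{6\Omega}|F|_1$.*

**Proof** Fix $|z|\le5$. Newton interpolation of $\omega\mapsto e^{\omega z}$ gives $e^{\omega_lz}=\sum_{j<m}d_j\prod_{i\le j}(\omega_l-\omega_i)$ for all $l$. By the Hermite–Genocchi formula the divided differences satisfy $|d_j|\le5^je^{5\Omega}/j!$. Hence, with $D$ denoting differentiation,
$$F(z)=\sum_{j<m}d_j\Big[\prod_{i\le j}(D-\omega_i)F\Big](0).$$
By Cauchy's estimates the $j$-th bracket is at most $\sum_i\binom ji\Omega^{j-i}\,i!\,|F|_1\le j!\,e^\Omega|F|_1$ in modulus. Summing over $j$ finishes the proof. ■

## 4. The leave-one-out classifier in two or more dimensions

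For $0<\theta\le1/10$ and $0<w\le1/4$ let $P_{\theta,w}$ consist of three parts, each with a uniform marginal.

* The four outer segments have total mass $\theta$ and the deterministic label $\operatorname{sign}(tu)$.
* The *vertical segment* $\{0\}\times[1/2,1/2+w]$ has mass $\theta$. It is divided into five equal pieces with alternating deterministic labels.
* The *axis* $[-1,1]\times\{0\}$ has mass $1-2\theta$, and on it $P(y=1|x)=1/2+\theta$.

The indices of the samples in these parts form the sets $O$, $V$ and $I$, respectively.

**Theorem 6** *Let $d\ge2$, $\sigma>0$, and let $k$ be the Gaussian RBF kernel with parameter $\sigma$ on $[-1,1]^d$. Then there are $\theta,w,\rho>0$ such that for $P=P_{\theta,w}$ and all large $n$, with probability at least $1-e^{-\rho n}$,*
$$
\mathcal R_P(f_\alpha)\ \ge\ \mathcal R_P+\theta^2\qquad\text{for all }\lambda\ge e^{-\theta n}\text{ and all }\alpha\in\mathcal S(T,\lambda).
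$$

We first describe the idea. If $\lambda\le\kappa n$, Proposition 4 lets the classifier fit the noise on the axis at no cost. This lowers the objective by an amount of order at least $\theta^{3/4}n$. If a solution $f$ were nonnegative at nearly all samples on the axis, then $2f-1$, which is also available, would double this gain. So many samples lie in $\{f<0\}$. As $f$ has only $\mathcal O(\theta n)$ zeros on the axis, this set cannot be short. If $\lambda>\kappa n$, it is too expensive to follow the labels on the vertical segment.

**Proof of Theorem 6** Here and in Lemmas 7 and 8, $C$ denotes constants that depend only on $\sigma$. We first choose $\theta$ small in terms of $\sigma$, then take $\kappa$ from Proposition 4, and finally choose $w$ small in terms of $\sigma$ and $\kappa$.

Let $N_-$ be the number of $i\in I$ with $y_i=-1$. Since $|I|-2N_-=\sum_{i\in I}y_i$ has mean at most $2\theta n$, typical $T$ satisfy

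$$
|O|\le2\theta n,\qquad|V|\le2\theta n,\qquad2N_-\ge|I|-3\theta n .\tag{6}
$$

Divide the axis into $n$ equal cells and put $\delta:=8\theta$. There are at most $(e/\delta)^{\delta n}$ unions of at most $\delta n$ cells. The number $B$ of samples in a fixed such union satisfies $\mathbb Ee^B\le e^{2\delta n}$. By Markov's inequality, with probability at least $1-e^{-\delta n}$,

$$
\text{every union of at most }\delta n\text{ cells contains at most }\delta\big(4+\ln(1/\delta)\big)n\text{ samples.}\tag{7}
$$

We fix a $T$ that satisfies (6), (7) and the conclusions of Proposition 4 and of Lemma 7 below. Let $\alpha\in\mathcal S(T,\lambda)$.

*Case 1: $e^{-\theta n}\le\lambda\le\kappa n$.* Apply Proposition 4 to a fixed polynomial that is within $\theta/2$ of $-1/G$ on $[-1,1]$. We obtain a $\beta$ supported on $O$ with
$$
v_i(\beta)\ge1\quad(i\in O),\qquad|v_i(\beta)|\le C\quad(i\in V),\qquad|v_i(\beta)+y_i|\le\theta\quad(i\in I).
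$$
For $\alpha':=2\alpha+\beta$, linearity gives
$$\xi_i(\alpha')=\big(2(1-v_i(\alpha))-(1+v_i(\beta))\big)_+ .$$
Hence $\xi_i(\alpha')-2\xi_i(\alpha)$ is at most $0$ on $O$, at most $C$ on $V$, and at most $\theta$ on $I$.

If $i\in I$, $y_i=-1$ and $f_\alpha(x_i)\ge0$, then $\xi_i(\alpha)=1-v_i(\alpha)\ge1$ and $1+v_i(\beta)\ge2-\theta$. For these indices we therefore have the better bound $\xi_i(\alpha')\le2\xi_i(\alpha)-2+\theta$. There are at least $N_--Z$ of them, where $Z:=|\{i\in I:f_\alpha(x_i)<0\}|$. The optimality of $\alpha$ now yields
$$
\mathcal W(\alpha)\le\mathcal W(\alpha')\le2\mathcal W(\alpha)-2(N_--Z)+C\theta n .
$$
By Lemma 7, $\mathcal W(\alpha)\le|I|-\theta^{3/4}n/20$. Together with (6) this gives, for small $\theta$,

$$
2Z\ \ge\ 2N_--\mathcal W(\alpha)-C\theta n\ \ge\ \frac{\theta^{3/4}n}{20}-C\theta n\ \ge\ \frac{\theta^{3/4}n}{25}.\tag{8}
$$

Suppose that $f_\alpha<0$ on less than a fraction $\theta$ of the axis. A cell that meets $\{f_\alpha<0\}$ is contained in this set or contains a zero of $f_\alpha$. By Lemma 8 there are at most $\theta n+7\theta n=\delta n$ such cells. Then (7) gives $Z\le8\theta\big(4+\ln\frac1{8\theta}\big)n$, which contradicts (8) for small $\theta$.

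Thus $f_\alpha<0$ on at least a fraction $\theta$ of the axis, where the Bayes decision is $1$. The excess risk is at least $(1-2\theta)\cdot\theta\cdot2\theta\ge\theta^2$.

*Case 2: $\lambda>\kappa n$.* We show that one of the five pieces of the vertical segment is entirely misclassified. The excess risk is then at least $\theta/5\ge\theta^2$.

Assume the contrary and put $F(u):=f_\alpha(0,u)$. Then $F$ is alternately nonnegative and negative at five increasing points of $[1/2,1/2+w]$. By the mean value theorem, each of $F,F',F'',F'''$ has a zero in this interval. Let
$$a:=\sum_{i\in V}\alpha_i,\qquad c_4:=\sum_{i\in V}\alpha_iy_i,\qquad f_V:=\sum_{i\in V}\alpha_iy_ik(x_i,\cdot).$$
The samples in $V$ are within $w$ of $(0,1/2)$, so $\|f_V\|_\infty\le|c_4|+Cwa$. All other samples have $u_i\in\{-1,0,1\}$. Hence there are $c_1,c_2,c_3$ such that
$$F_0(u):=c_1G(u+1)+c_2G(u)+c_3G(u-1)+c_4G(u-\tfrac12)$$
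satisfies $\|F^{(j)}-F_0^{(j)}\|_\infty\le Cwa$ for $j\le3$. With $c:=(c_1,\dots,c_4)$, the zeros found above give
$$|F_0^{(j)}(1/2)|\le Cw\,(a+\|c\|_1),\qquad j=0,\dots,3 .$$
The linear map $c\mapsto(F_0^{(j)}(1/2))_{j\le3}$ is invertible, because $F_0/G$ is an exponential sum with four distinct exponents. Therefore $\|c\|_1\le Cw(a+\|c\|_1)$. For small $w$ we conclude that $\|c\|_1\le Cwa$, and so
$$\|F\|_\infty\le Cwa,\qquad\|f_V\|_\infty\le Cwa .$$
Since $F$ takes a negative value, $a>0$.

Let $\alpha'$ arise from $\alpha$ by setting the coordinates in $V$ to zero. For $i\notin V$ we have $\xi_i(\alpha')\le\xi_i(\alpha)+Cwa$. For $i\in V$ we have $\xi_i(\alpha')\le1+Cwa$ and $\xi_i(\alpha)\ge1+\lambda\alpha_i-Cwa$. If $Cw<\kappa$, it follows that
$$\mathcal W(\alpha')\le\mathcal W(\alpha)-\lambda a+Cnwa<\mathcal W(\alpha),$$
which is impossible. ■

Two lemmas remain to be proved. The first measures how well the noise can be fitted.

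**Lemma 7** *If $\theta$ is small in terms of $\sigma$, then for typical $T$ and all $\lambda\le\kappa n$ we have $\min\mathcal W\le|I|-\theta^{3/4}n/20$.*

**Proof** Divide $[-1,1]$ into $b:=\lfloor\theta^{3/2}n\rfloor$ equal intervals $J_l$. Put
$$\phi(t):=\sin^4\big(\pi b(t+1)/2\big),\qquad D_l:=\sum_{i\in I,\ t_i\in J_l}y_i\phi(t_i).$$
Each $D_l$ is a sum of $n$ i.i.d. variables bounded by $1$. Their second moment is $35(1-2\theta)/(128b)$ and their mean is at most $1/b$ in modulus. So their variance is at least $1/(8b)$ for large $n$.

Let $U$ be the difference of two independent copies of $D_l$, and let $\tau^2:=\mathbb EU^2$. Then $\tau^2\ge n/(4b)\ge4$ and $\mathbb EU^4\le3\tau^4+4\tau^2\le4\tau^4$. Hölder's inequality gives
$$
2\,\mathbb E|D_l|\ \ge\ \mathbb E|U|\ \ge\ \frac{(\mathbb EU^2)^{3/2}}{(\mathbb EU^4)^{1/2}}\ \ge\ \frac\tau2\ \ge\ \frac14\sqrt{n/b}.
$$
Hence $\mathbb E\sum_l|D_l|\ge\sqrt{nb}/8$. By McDiarmid's inequality, typically $\sum_l|D_l|\ge\theta^{3/4}n/10$.

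Define $\psi:=\operatorname{sign}(D_l)\,\phi$ on $J_l$. Then $\psi\in C^2[-1,1]$, $|\psi|\le1$, $\|(\psi/G)''\|_\infty\le Cb^2$ and $\sum_{i\in I}y_i\psi(t_i)=\sum_l|D_l|$. By Jackson's theorem there is a polynomial $p$ of degree at most $r/2$ within $C(b/r)^2\le C\theta$ of $\psi/G$. In particular $|p|\le C$ on $[-1,1]$.

The corresponding $\beta$ of Proposition 4 has $\xi_i(\beta)=0$ on $O$, $\xi_i(\beta)\le C$ on $V$, and $\xi_i(\beta)\le1-y_i\psi(t_i)+C\theta$ on $I$. By (6),
$$\mathcal W(\beta)\le|I|-\theta^{3/4}n/10+C\theta n,$$
and the claim follows for small $\theta$. ■

**Lemma 8** *Let $n$ be large, $|O|\le2\theta n$, $\lambda\ge e^{-\theta n}$ and $\mathcal W(\alpha)<|I|$. Then $f_\alpha$ has at most $7\theta n$ zeros on the axis.*

**Proof** We have $f_\alpha(t,0)=G(t)F(t)$ with
$$F(z):=\sum_i\alpha_iy_iG(t_i)G(u_i)\,e^{\Omega t_iz}.$$
Here $F\ne0$, since otherwise $\xi_i(\alpha)\ge1$ for all $i\in I$. Split $F=F_1+F_2$, where $F_1$ collects the terms with $i\in I$.

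Lemma 2 with $J=I$ gives $\sum_{i\in I}\alpha_i\le ne^{\theta n}|F|_1$. Hence $|F_1|_5\le Cne^{\theta n}|F|_1$, and consequently also $|F_2|_1\le Cne^{\theta n}|F|_1$. Since $t_i=0$ on $V$, the sum $F_2$ has at most $2\theta n+1$ distinct exponents. Lemma 5 therefore yields
$$|F|_5\le Cn\,(25e)^{\theta n}\,|F|_1 .$$
If $z_1,\dots,z_N\in[-1,1]$ are distinct zeros of $F$, the maximum principle for $F/\prod_j(z-z_j)$ gives $|F|_1\le(2/4)^N|F|_5$. Thus $2^N\le Cn(25e)^{\theta n}$. As $25e<2^7$, we get $N\le7\theta n$. ■

For noise free classes at a positive distance, Steinwart (2001, Thm. 24) proved that an *arbitrary* solution of the 1-norm soft margin problem is consistent. This does not carry over either.

**Proposition 9** *Let $k$ be as in Theorem 6. There are a $\kappa>0$ and a noise free distribution $P$, whose classes are supported on sets at distance $1$, with the following property. For typical $T$ and every $\lambda\le\kappa n$, some $\alpha\in\mathcal S(T,\lambda)$ has $\mathcal W(\alpha)=0$ and $\mathcal R_P(f_\alpha)\ge1/180$.*

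**Proof** Give the outer segments the mass $\theta=119/120$ and the label $\operatorname{sign}(tu)$. Spread the remaining mass uniformly over the axis, with label $1$. Typically $1\le\nu:=|I|\le n/100$, and then $2\nu\le r/2$. Put
$$Q(t):=\prod_{i\in I}(t-t_i),\qquad p:=\frac2q\big(1-2e^{6\nu}Q^2\big).$$
The maximum of $|p|$ on $[-1,1]$ grows at most exponentially in $n$. So Proposition 4 provides an $\alpha$ supported on $O$, with zero slack on $O$, such that $|f_\alpha(t,0)-G(t)p(t)|\le1$. Since $G(t_i)p(t_i)\ge2$ for $i\in I$, we get $\mathcal W(\alpha)=0$.

The mean of $\sum_{i\in I}(-\ln|t-t_i|)_+$ over $[-1,1]$ is at most $\nu$. By Markov's inequality, $|Q|\ge e^{-3\nu}$ on at least two thirds of the axis. There $Gp\le-2$, and hence $f_\alpha<0$. ■

## 5. The leave-one-out classifier with quasi-analytic kernels

The functions of Proposition 4 are far smaller on the axis than on the outer segments. We now show that for solutions with a quasi-analytic kernel this phenomenon is harmless in one dimension, and that in higher dimensions it is confined to sets of small volume.

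**Theorem 10** *Let $k$ be a universal kernel of class $s\le1$ on a compact cube $X\subset\mathbb R^d$. Suppose that $\lambda_n/n\to0$ and that $\lambda_n\ge n^{-a}$ for some $a>0$ and all large $n$. If $d=1$, or if the marginal $P_X$ has a Lebesgue density, then almost surely*
$$\sup_{\alpha\in\mathcal S(T,\lambda_n)}\mathcal R_P(f_\alpha)\ \longrightarrow\ \mathcal R_P .$$

**Proof** We may assume that $X=[0,1]^d$ and $s=1$. Let $A$ be as in Definition 3, and let $k_0:=\min_xk(x,x)$, which is positive by universality. Put $b:=a+3$. Let $\mathcal G_n$ be the set of all $g\in C^\infty(X)$ with $\|g\|_\infty\ge n^{-b}$ and
$$\|\partial_v^jg\|_\infty\le A^jM_j(1)\qquad(j\ge0,\ \|v\|_\infty\le1).$$

Let $\alpha$ be a solution and $f:=f_\alpha$. By Lemma 2, $\|\alpha\|_1\le n^{a+1}\|f\|_\infty/k_0$. All $t\in[-1,1]$ outside an interval of length $2/n$ satisfy $\|f-t\|_\infty\ge1/n$. For these $t$ we have $\|f\|_\infty\le(n+1)\|f-t\|_\infty$, and hence $1+A\|\alpha\|_1\le n^b\|f-t\|_\infty$ for large $n$. This means that
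$$\frac{f-t}{1+A\|\alpha\|_1}\in\mathcal G_n .$$

Let $\bar f$ be $f$ clipped to $[-1,1]$. Then
$$1-y\bar f(x)=\int_{-1}^1\mathbf 1\{\operatorname{sign}(f(x)-t)\ne y\}\,dt .$$
By Lemma 11 below we therefore have, almost surely and uniformly over all solutions,
$$
\mathcal L_P(\bar f)=\int_{-1}^1\mathcal R_P(f-t)\,dt\le\int_{-1}^1\mathcal R_T(f-t)\,dt+o(1)=\mathcal L_T(\bar f)+o(1)\le\frac{\mathcal W(\alpha)}n+o(1).
$$
By Lemma 12 the right-hand side is at most $2\mathcal R_P+o(1)$. Since $f$ and $\bar f$ have the same sign, (2) completes the proof. ■

**Lemma 11** *In the situation of Theorem 10, $\sup_{g\in\mathcal G_n}|\mathcal R_P(g)-\mathcal R_T(g)|\to0$ almost surely.*

**Proof** Let $N:=\big\lceil2(\lceil b\ln n\rceil+4)^{\exp(eA)}\big\rceil$. Then $N\ge b\ln n$, and $N$ is bounded by a power of $\ln n$ for large $n$. If $d=1$, Theorem 1 and (3) show that $\{g\ge0\}$ is a union of at most $N+1$ intervals. The Vapnik–Chervonenkis inequality gives the claim.

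Now let $P_X$ have a density, and put $\tau:=N^{-2N}n^{-b}$. Let $g\in\mathcal G_n$ and let $|g|$ be maximal at $x_*$. We apply Theorem 1 to $g$ along any segment in $X$ that starts at $x_*$. If $|g|\le\tau$ held on at least a fraction $1/N$ of this segment, then $n^{-b}\le(4e^6N)^N\tau$, which is false for large $n$. Integration in polar coordinates around $x_*$ therefore gives
$$\operatorname{vol}\{|g|\le\tau\}\le d/N .$$

Divide $X$ into cubes of side $h:=1/\lceil n^{1/(2d)}\rceil$. On each cube replace $g$ by its Taylor polynomial of degree $N-1$ at the centre. For large $n$ the resulting piecewise polynomial $\pi$ satisfies
$$\|g-\pi\|_\infty\le\big(Ah\ln(N+e)\big)^N\le(2eN^2)^{-N}\le\tau/2 .$$
The signs of $g$ and $\pi$ can thus differ only on $U:=\{|\pi|\le\tau/2\}$, and $U\subset\{|g|\le\tau\}$. By absolute continuity, $P_X(U)\to0$ uniformly in $g$.

The functions $\pi$ lie in a vector space of dimension at most $h^{-d}N^d=\mathcal O(n^{2/3})$ that contains the constants. Moreover,
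$$\mathbf 1_U=\mathbf 1_{\{\tau/2+\pi\ge0\}}+\mathbf 1_{\{\tau/2-\pi\ge0\}}-1 .$$
By the Vapnik–Chervonenkis inequality, both $|\mathcal R_P(\pi)-\mathcal R_T(\pi)|$ and the empirical measure of $U$ tend to zero uniformly, almost surely. This proves the lemma. ■

The next lemma is the point at which the approximation property of universal kernels enters.

**Lemma 12** *Let $k$ be a universal kernel and $\lambda_n/n\to0$. Then for every $P$, almost surely, $\limsup_n\frac1n\min\mathcal W\le2\mathcal R_P$.*

**Proof** Let $H$ be the reproducing kernel Hilbert space of $k$, and let $\varepsilon>0$. By universality $H$ is dense in $L_1(P_X)$. So by (2) there is a $g_0\in H$ with $\mathcal L_P(g_0)\le2\mathcal R_P+\varepsilon$. Choose $\mu>0$ with $\mu\|g_0\|_H^2\le\varepsilon$.

The function $\ell(t):=\varepsilon\ln(1+e^{(1-t)/\varepsilon})$ is smooth and convex, with $-1\le\ell'\le0$ and $0\le\ell(t)-(1-t)_+\le\varepsilon$. Let $g$ minimize $\mu\|g\|_H^2+\mathbb E\,\ell(yg(x))$ over $H$. Then $\mathcal L_P(g)\le2\mathcal R_P+3\varepsilon$. Setting the gradient to zero gives
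$$
g=\mathbb E\big[\eta(x,y)\,y\,k(x,\cdot)\big],\qquad \eta(x,y):=-\frac{\ell'(yg(x))}{2\mu}\in\Big[0,\frac1{2\mu}\Big].
$$
Put $\alpha_i:=\eta(x_i,y_i)/n$. By the strong law of large numbers in the separable space $H$, almost surely $f_\alpha\to g$ in $H$, and hence uniformly. Also $\lambda_n\max_i\alpha_i\to0$. Thus $\mathcal W(\alpha)/n\to\mathcal L_P(g)$ almost surely, and we let $\varepsilon$ tend to zero along a sequence. ■

For the Gaussian kernel we now have an exact criterion.

**Corollary 13** *Let $k$ be a Gaussian RBF kernel on $[-1,1]^d$, and let $\lambda_n\ge n^{-a}$ for some $a>0$ and all large $n$. A classifier that returns a solution of (1), selected by any rule, is universally consistent if and only if $d=1$ and $\lambda_n/n\to0$. In particular, the leave-one-out SVM is universally consistent if and only if $d=1$.*

**Proof** By Theorems 6 and 10 it remains to treat the case in which $d=1$ and $\lambda_n\ge cn$ for some $c>0$ and infinitely many $n$. We rescale $X$ to $[0,1]$ and consider such $n$.

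If a solution has $f_\alpha\ne0$, Lemma 2 shows that $g:=f_\alpha/(A\|\alpha\|_1)$ satisfies $\|g\|_\infty\ge c/A$. By Theorem 1, $f_\alpha$ has at most $N$ zeros, where $N\ge1$ depends only on $c$ and $A$. In the spirit of Steinwart (2001, Prop. 20), let $P_X$ be uniform and let the labels alternate on $4N$ equal intervals. Group these into $2N$ adjacent pairs. The sign of $f_\alpha$ is constant on at least $N$ pairs, also when $f_\alpha=0$. Hence $\mathcal R_P(f_\alpha)\ge1/4$, whereas $\mathcal R_P=0$. ■

Finally, the bound $s\le1$ in Theorem 10 cannot be raised, even if $d=1$ and $P_X$ has a density. The reason is that a curve of class $s>1$ can run through all six segments of Section 4.

**Proposition 14** *For every $s>1$ there are a universal kernel of class $s$ on $[0,1]$ and a distribution with a piecewise constant input density for which the conclusion of Theorem 6 holds with some $\theta,\rho>0$.*

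**Proof** Write $M_j=M_j(s)$, and for $B>0$ and $g\in C^\infty[0,1]$ let
$$\|g\|_B:=\sum_{j\ge0}\frac{\|g^{(j)}\|_\infty}{B^jM_j}.$$
Since $\binom{i+j}iM_iM_j\le M_{i+j}$, this norm is submultiplicative. The functions with $\|g\|_B<\infty$ for some $B$ therefore form an algebra $\mathcal A$, which contains the polynomials.

As $\sum_jM_{j-1}/M_j<\infty$, there is a smooth, compactly supported $\varphi\ge0$ with integral $1$ and $\|\varphi^{(j)}\|_\infty\le C^{j+1}M_j$ for some $C$ (Hörmander, 1983, Thm. 1.3.5). Choose six disjoint nondegenerate intervals $J_l=[a_l,b_l]\subset[0,1]$, with mutual distances at least $\varepsilon>0$. After translating and rescaling $\varphi$, its primitive $\Theta$ vanishes exactly on $(-\infty,0]$ and equals $1$ on $[\varepsilon,\infty)$. The function
$$\zeta_l(x):=\Theta(a_l-x)+\Theta(x-b_l)$$
belongs to $\mathcal A$, vanishes exactly on $J_l$, and equals $1$ on the other five intervals.

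Take $P_{\theta,w}$ from Theorem 6 with $\sigma=1$. Let $L_l:\mathbb R\to\mathbb R^2$ be affine maps that send the $J_l$ onto its six segments. With $\zeta:=\prod_l\zeta_l$ define
$$
\iota(x):=\Big(\sum_l(1-\zeta_l(x))L_l(x),\ \zeta(x),\ x\zeta(x)\Big)\in\mathbb R^4 .
$$
This map is injective. Indeed, if $\zeta(x)\ne0$, the last two coordinates determine $x$. Otherwise $x$ lies in some $J_l$, where $\iota=(L_l,0,0)$, and the six segments are disjoint.

Hence $k(z,x):=\exp(-\|\iota(z)-\iota(x)\|_2^2)$ is universal, being the composition of a universal kernel with a continuous injection (cf. Steinwart, 2001, Sect. 3). The coordinates of $\iota$ lie in $\mathcal A$, and $\|e^g\|_B\le e^{\|g\|_B}$. So $\sup_z\|k(z,\cdot)\|_B<\infty$ for some $B$, which means that $k$ is of class $s$.

Transporting $P_{\theta,w}$ to $\bigcup_lJ_l$ gives a piecewise constant density. It changes neither the program (1) nor the risks, so Theorem 6 applies. ■

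## 6. Conclusions

The consistency theorems of Steinwart (2001) do not extend to leave-one-out SVM's. Universality controls the approximation error (Lemma 12), but the program bounds the coefficients only relative to the size of the solution. Under the assumptions of Theorem 10 this suffices. For the Gaussian kernel in the plane it does not, whichever $\lambda\ge e^{-\theta n}$ is used.

An absolute bound removes the defect. Suppose that the constraint $\sum_i\alpha_i\le n^{1/3}$ is added to (1). The vector in the proof of Lemma 12 is eventually feasible, and all $f_\alpha$ lie in a ball of $H$ of radius $\mathcal O(n^{1/3})$. On this ball the expected supremum of $|\mathcal L_P-\mathcal L_T|$ is $\mathcal O(n^{-1/6})$ by the usual Rademacher bound (Bartlett & Mendelson, 2002). By (2), the modified classifier is universally consistent for every universal kernel whenever $\lambda_n/n\to0$.

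Our negative results concern exact solutions of (1), without an offset and with a fixed kernel. The comparison vectors in the proofs have very large coefficients, and the constant $\theta^2$ has not been optimized. We do not know whether kernel widths that vary with $n$ restore universal consistency, or whether some fixed kernel makes the unmodified classifier universally consistent on the square.
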